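\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\fp}{\stackrel{p}{\rightarrow}}
\newcommand{\fd}{\stackrel{d}{\rightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\sloppy
\title[Spurious semi-long range dependence]{Spurious semi-long range dependence in ARTFIMA models fitted to ARMA time series with stable innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ARTFIMA model reduces to an ARMA model when its memory parameter is zero, and its tempering parameter is then unidentified. We find the limit distribution of the Whittle estimator in this case for every index of stability $\alpha$. If $\alpha\ge1$, the fitted co-difference converges in $\ell^1$ to the true one. If $\alpha<1$, its sum diverges, and with positive limiting probability the fitted memory length is exponential in the sample size. Bounding the tempering parameter below by $n^{-1/3}$ restores the convergence for all $\alpha$.
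\end{abstract}

\maketitle

\section{Introduction}
Whittle's estimator for ARMA time series with symmetric $\alpha$-stable ($S\alpha S$) innovations was studied by Mikosch et al.\ \cite{MGKA}, who obtained the rate $(n/\log n)^{1/\alpha}$. The stable ARFIMA model of \cite{KT95} was treated in \cite{KT96} for positive and in \cite{BS} for negative values of the memory parameter $d$. The autoregressive tempered fractionally integrated moving average (ARTFIMA) model has a further parameter $\lambda>0$, which cuts off the power-law kernel at lags of order $1/\lambda$. Its estimation under finite variance is the subject of \cite{SMM}. Kabala and Sabzikar \cite{KS} considered the stable case for all $\alpha$. They measure memory by the sum of the absolute co-differences, speak of semi-long range dependence when this sum is finite but large, and give limit theorems for the Whittle estimator.

Those limit theorems need $d\neq0$. At $d=0$ the model does not depend on $\lambda$, so the identifiability statement \cite[Lemma 4.5]{KS} fails and the matrix inverted in \cite[Theorem 4.7]{KS} is singular. Yet $d=0$ is the case of ordinary ARMA data, against which a finding of semi-long range dependence has to be judged. This paper asks whether the fitted model can show semi-long range dependence when the data have none. We prove that this happens exactly when $\alpha<1$. The answer comes from the joint limit law of the estimators $\hat d$ and $\hat\lambda$, which has three regimes.

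\begin{center}
\begin{tabular}{llll}
\toprule
 & order of $\hat d e^{-\hat\lambda}$ & memory length $1/\hat\lambda$ & fitted sum\\
\midrule
$1<\alpha<2$ & $(\log n/n)^{1/\alpha}$ & $O_P(1)$ & consistent\\
$\alpha=1$ & $(\log n)^2/n$ & $n^{u}$, $u\in(0,1)$ random & consistent\\
$0<\alpha<1$ & $1/n$ & order $n$, or $e^{yn}$, $y>0$ random & diverges\\
\bottomrule
\end{tabular}
\end{center}

Parameters that vanish from a model under a null hypothesis were studied by Davies \cite{Davies}. In regular problems their estimators converge to the maximizer of a squared Gaussian score process \cite{AP,AC}. Our reduction to a score process follows that idea, and the first row is its stable analogue, based on the theorem of Davis and Resnick \cite{DR} on sample autocorrelations. The closest precedent for the other rows is the work of Hannan \cite{Hannan} and Veres \cite{Veres} on overparametrized ARMA models with finite variance, where the unidentified root is drawn to the unit circle. The ARTFIMA model has no such drift under finite variance. Here the drift is caused by pairs of large innovations that lie far apart, and it cannot be seen from any fixed number of autocorrelations.

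Section \ref{sec:model} defines the model and the estimator. Section \ref{sec:dep} describes the dependence structure of the fitted model and gives a remedy for the spurious memory. Section \ref{sec:est} contains the limit distributions of the estimators. The proofs are in Section \ref{sec:proofs}.

\section{The ARTFIMA model and its Whittle estimator}\label{sec:model}
Let $\Phi(z)=1-\phi_1z-\dots-\phi_pz^p$, $\Theta(z)=1+\theta_1z+\dots+\theta_qz^q$ and $\eta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)$. The ARTFIMA$(p,d,\lambda,q)$ series is the moving average $\sum_{j\ge0}\psi(j)Z(t-j)$ with
\begin{equation}\label{filter}
\sum_{j\ge0}\psi(j)z^j=\frac{\Theta(z)}{\Phi(z)}(1-e^{-\lambda}z)^{-d},\qquad d\in\R,\ \lambda>0.
\end{equation}
Two assumptions are in force throughout.

{\bf Assumption 1:} The $Z(t)$ are i.i.d.\ and symmetric, with a continuous distribution. Either $\PP(|Z(t)|>x)\sim x^{-\alpha}$ as $x\to\infty$ for some $0<\alpha<2$, or $\E Z(t)^2=1$, in which case we set $\alpha=2$.

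The estimator is scale invariant, so this covers all $S\alpha S$ innovations.

{\bf Assumption 2:} The parameter $\eta$ ranges over a compact set $K\subset\R^{p+q}$ on which $\Phi$ and $\Theta$ have degrees exactly $p$ and $q$ and no zeros in $|z|\le1$. The data $X(1),\dots,X(n)$ come from the stationary ARMA series $\Phi_0(B)X(t)=\Theta_0(B)Z(t)$, where $B$ is the backward shift. The polynomials $\Phi_0,\Theta_0$ have no common zero, and their parameter $\eta_0$ is interior to $K$.

The case $p=q=0$ of i.i.d.\ data is included. No bounds are placed on $d$ or $\lambda$. To be sure that a minimizer exists, we add the two ends of the range of $\lambda$. Put $r=e^{-\lambda}$ and $\kappa=dr$. Then
\[
(1-rz)^{-d}=e^{\kappa L_r(z)},\qquad L_r(z)=\sum_{k\ge1}v_r(k)z^k,\qquad v_r(k)=\frac{r^{k-1}}{k},
\]
so \eqref{filter} makes sense for all $\beta=(\eta,\kappa,r)$ in $\bar E=K\times\R\times[0,1]$. The value $r=1$ gives the ARFIMA filter, and $r=0$ gives Bloomfield's factor $e^{\kappa z}$ \cite{Bloom}. The power transfer function and the contrast of \cite{KS} are
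\begin{align*}
g(\omega,\beta)&=\Big|\frac{\Theta(e^{-i\omega})}{\Phi(e^{-i\omega})}\,e^{\kappa L_r(e^{-i\omega})}\Big|^2,\\
\sigma_n^2(\beta)&=\int_{-\pi}^{\pi}\frac{|\sum_{t=1}^nX(t)e^{-it\omega}|^2}{\sum_{t=1}^nX(t)^2}\,\frac{d\omega}{g(\omega,\beta)}.
\end{align*}

\begin{prop}\label{exist}
Almost surely $\sigma_n^2$ attains its minimum on $\bar E$, and this minimum equals its infimum over $\eta\in K$, $d\in\R$, $\lambda>0$.
\end{prop}

\begin{defn}
The {\it Whittle estimator} $\hat\beta=(\hat\eta,\hat\kappa,\hat r)$ is any measurable minimizer of $\sigma_n^2$ on $\bar E$. We put $\hat\lambda=-\log\hat r$, and $\hat d=\hat\kappa/\hat r$ when $\hat r>0$.
\end{defn}

\section{Dependence structure of the fitted model}\label{sec:dep}
The co-difference of a moving average with coefficients $\psi(j)$ and standard $S\alpha S$ innovations is
\[
\tau(k)=\sum_{j\ge0}\Psi\big(\psi(j),\psi(j+k)\big),\qquad \Psi(x,y)=|x|^\alpha+|y|^\alpha-|x-y|^\alpha .
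\]
Let $\psi_0,\tau_0$ belong to the true ARMA filter and $\hat\psi,\hat\tau$ to the filter with parameter $\hat\beta$. The memory reported by the fit, in the sense of \cite[Section 3]{KS}, is
\[
\hat T_n=\sum_{k\ge1}|\hat\tau(k)| .
\]
It is finite when $\hat r<1$. By the theorems of Section \ref{sec:est}, this event has probability tending to one.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] If $1\le\alpha\le2$, then
\begin{equation}\label{l1}
\sum_{k\ge0}|\hat\tau(k)-\tau_0(k)|\fp0 .
\end{equation}
\item[(b)] If $0<\alpha<1$, then $n^{2-2\alpha}/\hat T_n=O_P(1)$, and so $\hat T_n\fp\infty$. Moreover, $\liminf_n\PP(\hat T_n>e^{\varepsilon n})>0$ for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

The effect in (b) can be removed without knowing $\alpha$, by a constraint that every fixed $\lambda>0$ eventually satisfies.

\begin{theorem}\label{floor}
If $\sigma_n^2$ is minimized under the constraint $\lambda\ge n^{-1/3}$, then \eqref{l1} holds for every $0<\alpha\le2$.
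\end{theorem}

\section{Parameter estimation}\label{sec:est}
We first reduce the estimator to the maximizer of a score process. Work in $\ell^2$, with sequences indexed by $k\ge1$. Let $e_1,\dots,e_{p+q}$ be the sequences of Taylor coefficients of $z^j/\Phi_0(z)$, $1\le j\le p$, and $z^j/\Theta_0(z)$, $1\le j\le q$. They decay geometrically. Let $\Pi$ be the orthogonal projection on their span, and put
\[
v_r^\perp=v_r-\Pi v_r,\qquad V(r)=\|v_r^\perp\|^2 .
\]
When $p=q=0$ we have $\Pi=0$ and $V(1)=\pi^2/6$.

\begin{lemma}\label{indep}
For $0\le r<r'\le1$, the vectors $e_1,\dots,e_{p+q},v_r,v_{r'}$ are linearly independent. The function $V$ is continuous and positive on $[0,1]$.
\end{lemma}

Define
\[
\gamma_n(k)=\sum_{t=1}^{n-k}Z(t)Z(t+k),\qquad \rho_n(k)=\frac{\gamma_n(k)}{\gamma_n(0)},\qquad F_n(r)=\langle\rho_n,v_r^\perp\rangle .
\]

\begin{lemma}\label{reduce}
Let $r_n\in[0,1]$ be nonrandom, and let $\hat\beta$ minimize $\sigma_n^2$ subject to $r\le r_n$. Let $a_n\to\infty$, with $a_n=o(n^{1/\alpha})$ if $\alpha<2$ and $a_n=\sqrt n$ if $\alpha=2$. Suppose that
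\begin{equation}\label{hyp}
\sup_{r\le r_n}|\langle\rho_n,v_r\rangle|+\|\Pi\rho_n\|=O_P(1/a_n).
\end{equation}
Then
\begin{gather}
\frac{F_n(\hat r)^2}{V(\hat r)}\ge\max_{r\le r_n}\frac{F_n(r)^2}{V(r)}-o_P(a_n^{-2}),\qquad \hat\kappa=\frac{F_n(\hat r)}{V(\hat r)}+o_P(1/a_n),\label{red}\\
\sum_j(\hat\eta-\eta_0)_je_j=\Pi\rho_n-\hat\kappa\,\Pi v_{\hat r}+o_P(1/a_n).\label{redeta}
\end{gather}
\end{lemma}

The next lemma controls the long lags. Let $b_n=(n\log n)^{1/\alpha}$ if $\alpha<2$ and $b_n=\sqrt n$ if $\alpha=2$.

\begin{lemma}\label{maximal}
\begin{itemize}
\item[(a)] Let $\epsilon_t$ be i.i.d.\ symmetric signs, independent of an array $(y_{st})_{1\le s<t\le n}$. There is an absolute constant $C$ such that, for $\delta>0$,
\[
\PP\Big(\max_m\Big|\sum_{0<t-s\le m}\epsilon_s\epsilon_ty_{st}\Big|>\delta\Big)\le C(1+\delta^{-2})\sum_{s<t}\E\min(1,y_{st}^2).
\]
\item[(b)] For $0<\nu<\alpha$ there is a constant $C$ such that, for all $n\ge3$ and all real $c_k$,
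\[
\PP\Big(\max_m\Big|\sum_{k=1}^mc_k\gamma_n(k)\Big|>b_n\Big)\le C\sum_{k\ge1}|c_k|^\nu .
\]
\end{itemize}
\end{lemma}

By \cite[Theorem 3.3]{DR} (see also \cite{MGKA}), for $\alpha<2$ and each $M$,
\begin{equation}\label{DR}
\big(n^{-2/\alpha}\gamma_n(0),\gamma_n(1)/b_n,\dots,\gamma_n(M)/b_n\big)\fd(Y_0,Y_1,\dots,Y_M).
\end{equation}
The limits are independent, $Y_0$ is positive $\alpha/2$-stable, and $Y_1,Y_2,\dots$ are identically distributed and $S\alpha S$. For $\alpha=2$, \eqref{DR} holds with $Y_0=1$ and standard normal $Y_k$, by the central limit theorem for finitely dependent sequences.

\begin{theorem}\label{big}
Let $1<\alpha\le2$, $a_n=n^{2/\alpha}/b_n$ and $F(r)=Y_0^{-1}\sum_{k\ge1}v_r^\perp(k)Y_k$. Almost surely $F^2/V$ has a unique maximizer $r^*$ in $[0,1]$, and
\[
(\hat r,\ a_n\hat\kappa)\fd\big(r^*,\ F(r^*)/V(r^*)\big).
\]
The law of $r^*$ has support $[0,1]$, and $\PP(r^*=1)=0$.
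\end{theorem}

For $\alpha=1$, let $\mathcal C$ be a Cauchy process, independent of $Y_0$, with $\E e^{ix\mathcal C(t)}=e^{-\pi t|x|/2}$. Put
\[
W(u)=\mathcal C(u-u^2/2),\qquad 0\le u\le1 .
\]

\begin{theorem}\label{one}
Let $\alpha=1$. Almost surely $|W(u)|\vee|W(u-)|$ has a unique maximizer $u^*$, and $0<u^*<1$. Let $W^*$ be whichever of $\sup W$ and $\inf W$ has the larger modulus. Then $\PP(0<\hat\lambda<\infty)\to1$ and
\[
\Big(\frac{\log(1/\hat\lambda)}{\log n},\ \frac{n\hat d}{(\log n)^2}\Big)\fd\Big(u^*,\ \frac{W^*}{V(1)Y_0}\Big).
\]
\end{theorem}

For $\alpha<1$, let $J_i=\epsilon_i\Gamma_i^{-1/\alpha}$, where $\Gamma_i$ are the arrival times of a unit Poisson process and $\epsilon_i$ are i.i.d.\ symmetric signs. Let $U_i$ be i.i.d.\ uniform on $[0,1]$, the three sequences being independent. With $D_{ij}=|U_i-U_j|$, define
\[
G(c)=\frac{1}{\sum_iJ_i^2}\sum_{i<j}J_iJ_j\frac{e^{-cD_{ij}}}{D_{ij}}\quad(c\ge0),\qquad R=\frac{(\sum_iJ_i)^2}{\sum_iJ_i^2}.
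\]

\begin{theorem}\label{small}
Let $0<\alpha<1$. Almost surely $|G|$ has a unique maximizer $c^*\in[0,\infty)$, and $\Delta=G(c^*)/V(1)\ne0$. We have $0<\PP(c^*=0)<1$. Moreover, $\PP(0<\hat\lambda<\infty)\to1$ and
\[
\Big(n\hat d,\ n\hat\lambda,\ \frac{\log(1/\hat\lambda)}{n}\Big)\fd(\Delta,\ c^*,\ y^*),\qquad y^*=\frac{\log R}{2\Delta}\,{\bf 1}\{c^*=0\},
\]
where $y^*>0$ almost surely on $\{c^*=0\}$.
\end{theorem}

\begin{rem}
For $\alpha\le1$ the laws of $u^*$ and $c^*$ do not depend on the ARMA filter. Sabzikar and Surgailis \cite{SS} call a sequence $\lambda_n\to0$ strongly, moderately or weakly tempered according as $n\lambda_n$ tends to infinity, a positive constant or zero. The estimator selects the first regime when $\alpha=1$, and selects at random between the other two when $\alpha<1$.
\end{rem}

\begin{rem}
The failure for $\alpha<1$ is also visible without the co-difference. Let $g_0$ be the true power transfer function. Since $g(0,\hat\beta)/g_0(0)=(1+o_P(1))(1-\hat r)^{-2\hat d}$, Theorem \ref{small} shows that this ratio converges in law to a variable equal to $R\ne1$ on $\{c^*=0\}$ and to $1$ elsewhere. So the fitted long-run response to a shock is inconsistent, even though $\hat d=O_P(1/n)$.
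\end{rem}

\begin{rem}
Let $\alpha\le1$ and $p+q\ge1$. The inner product of $v_1$ with the coefficients of $z/\Phi_0(z)$ is $\int_0^1dx/\Phi_0(x)>0$, and likewise for $\Theta_0$, so $\Pi v_1\ne0$. By \eqref{redeta} and \eqref{Pi} below, $\hat\eta-\eta_0$ has the same order as $\hat d$. Including the tempered factor thus lowers the ARMA rate $(n/\log n)^{1/\alpha}$ of \cite{MGKA} to $n/(\log n)^2$ for $\alpha=1$, and to $n$ for $\alpha<1$.
\end{rem}

\section{Appendix}\label{sec:proofs}
The results of Section \ref{sec:dep} are proved last, because they use those of Section \ref{sec:est}. Constants $C<\infty$ and $\varrho<1$ do not depend on $n$. To {\it argue pathwise} means to apply Skorokhod's representation theorem along subsequences, with a separate copy of the data for each $n$. Quantities that converge in law may then be assumed to converge almost surely, and $O_P(1)$ quantities to be bounded.

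\medskip
{\it Proof of Proposition \ref{exist}:}
Put $h_r(\omega)=2\sum_kv_r(k)\cos k\omega$, so that $g=|\Theta/\Phi|^2e^{\kappa h_r}$. We have $h_0=2\cos\omega$ and $h_r=-r^{-1}\log|1-re^{i\omega}|^2$ for $r>0$. This function is jointly continuous in $(r,\omega)$ for $\omega\ne0$. It has mean zero and takes both signs. From $r|1-e^{i\omega}|^2\le|1-re^{i\omega}|^2\le4$ for $r\ge1/2$, and from the series for $r\le1/2$,
\begin{equation}\label{hbound}
|h_r(\omega)|\le C+4\log(\pi/|\omega|).
\end{equation}
The periodogram is positive almost everywhere. By Fatou's lemma and the compactness of $K\times[0,1]$, the contrast is lower semicontinuous and tends to infinity as $|\kappa|\to\infty$. So its minimum is attained.

The contrast is continuous as $r\downarrow0$ with $\eta,\kappa$ fixed. For $r\ge1/2$ and fixed $d$ we have $|1-re^{i\omega}|^{2d}\le C(1+|1-e^{i\omega}|^{2d})$. Hence it is also continuous as $r\uparrow1$ with $\eta,d$ fixed, whenever its value at $r=1$ is finite. The two infima therefore agree.
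\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{indep}:}
A combination of the $e_j$ has generating function $f=A_1/\Phi_0+A_2/\Theta_0$, where the polynomials $A_1,A_2$ vanish at $0$ and have degrees at most $p,q$. Thus $f$ is rational and bounded at infinity. So $f'$ has no residues and is $O(z^{-2})$ at infinity. Suppose $f=aL_r+a'L_{r'}$, so that
\[
f'(z)=\frac{a}{1-rz}+\frac{a'}{1-r'z}.
\]
The residue at $1/r'$ gives $a'=0$, and the behavior at infinity gives $a=0$. Then $A_1\Theta_0=-A_2\Phi_0$. By coprimality $A_1$ is a constant multiple of $\Phi_0$, and $A_1(0)=0$ gives $A_1=A_2=0$. The claim about $V$ follows because $r\mapsto v_r$ is continuous in $\ell^2$.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{reduce}:}
{\it Step 1: removing the ARMA filter.} Let $X^n,Z^n$ be the series $X,Z$ set to zero outside $[1,n]$. Put $\tilde Z=(\Phi_0/\Theta_0)(B)X^n$ and $\zeta=\tilde Z-Z^n$. By the ARMA equation, $\Theta_0(B)\zeta=\Phi_0(B)X^n-\Theta_0(B)Z^n$ has at most $2\max(p,q)$ nonzero entries, each $O_P(1)$. Hence $\|\zeta\|_1=O_P(1)$.

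Let $\tilde\gamma(k)=\sum_t\tilde Z(t)\tilde Z(t+k)$ and $\tilde\rho=\tilde\gamma/\tilde\gamma(0)$. Then $\tilde\gamma(0)/\gamma_n(0)\fp1$, and Young's inequality gives
\[
\|\tilde\gamma-\gamma_n\|_4\le\|\zeta\|_1\big(2\|Z^n\|_4+\|\zeta\|_1\big)=o_P(n^{2/\alpha}/a_n).
\]
Here we used $\|Z^n\|_4\le\|Z^n\|_2=O_P(n^{1/\alpha})$ for $\alpha<2$, and $\|Z^n\|_4^2\le\|Z^n\|_\infty\|Z^n\|_2=o_P(n)$ for $\alpha=2$. The vectors $v_r$ and $e_j$ are bounded in $\ell^{4/3}$. With \eqref{hyp}, it follows that $\langle\tilde\rho-\rho_n,v\rangle=o_P(1/a_n)$ uniformly over $v=e_j$ and $v=v_r$, $r\le r_n$. So we may replace $\rho_n$ by $\tilde\rho$ in the lemma.

Let $\mu(d\omega)=d\omega/2\pi$, and let $\mu_n$ be the probability measure with $\mu$-density
\[
f_n(\omega)=\Big|\sum_t\tilde Z(t)e^{-it\omega}\Big|^2\Big/\tilde\gamma(0).
\]
Its Fourier coefficients are $\tilde\rho(k)$. Up to a positive factor free of $\beta$, the contrast equals
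\begin{equation}\label{Q}
Q_n(\beta)=\int e^{-\kappa h_r-\ell_\eta}\,d\mu_n,\qquad \ell_\eta(\omega)=\log\Big|\frac{\Theta\Phi_0}{\Phi\Theta_0}(e^{-i\omega})\Big|^2 .
\end{equation}
Note that $\int\ell_\eta\,d\mu=0$ and $Q_n(\hat\beta)\le Q_n(\eta_0,0,0)=1$.

Symmetry and exchangeability give $\E\rho_n(k)^2\le1/n$ for $k\ge1$. Hence $\mu_n\to\mu$ weakly, in probability. Symmetry also gives $\E\big[|\sum_tZ^n(t)e^{-it\omega}|^2/\gamma_n(0)\big]=1$. Together with $\|\zeta\|_1=O_P(1)$, this yields
\begin{equation}\label{UI}
\int|\omega|^{-3/4}\,d\mu_n=O_P(1).
\end{equation}

{\it Step 2: consistency.} Argue pathwise, and let $(\eta,\kappa,r)$ be a limit point of $\hat\beta$, with $\kappa=\pm\infty$ allowed. If $|\kappa|=\infty$, the integrand in \eqref{Q} tends to infinity uniformly on some interval, because $h_r$ takes both signs. This contradicts $Q_n(\hat\beta)\le1$. If $\kappa$ is finite, the integrand converges locally uniformly off $\omega=0$, so $\int e^{-\kappa h_r-\ell_\eta}d\mu\le1$. The exponent has mean zero, so by Jensen's inequality it vanishes identically. Comparing Fourier coefficients gives
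\[
e^{\kappa L_r(z)}=\frac{\Theta_0(z)\Phi(z)}{\Phi_0(z)\Theta(z)},\qquad|z|<1 .
\]
On the right, numerator and denominator have equal degree, so the logarithmic derivative is a rational function that is $O(z^{-2})$ at infinity. On the left it is $\kappa/(1-rz)$. Hence $\kappa=0$, and coprimality gives $\eta=\eta_0$. Thus $(\hat\eta,\hat\kappa)\fp(\eta_0,0)$.

{\it Step 3: expansion.} Associate with $\beta$ the vector $\xi=\kappa v_r+\sum_j(\eta-\eta_0)_je_j$. By Lemma \ref{indep}, $\|\xi\|$ is comparable to $|\kappa|+|\eta-\eta_0|$, uniformly in $r$. The linear part of $\kappa h_r+\ell_\eta$ at $(\eta_0,0)$ is $2\sum_k\xi(k)\cos k\omega$.

By \eqref{hbound}, the derivatives in $(\eta,\kappa)$ of order at most three of the integrand in \eqref{Q} are bounded by $C|\omega|^{-3/4}$ for $|\kappa|\le1/8$ and $\eta$ near $\eta_0$. The second derivatives at $(\eta_0,0)$ are bounded by $C\log^2(e\pi/|\omega|)$ and are jointly continuous in $(r,\omega)$ off $\omega=0$. By weak convergence and \eqref{UI}, their $\mu_n$-integrals converge in probability to their $\mu$-integrals, uniformly in $r$. The second derivatives of $\ell_\eta$ have $\mu$-integral zero. Taylor's formula therefore gives, uniformly in $r$ and in $(\eta,\kappa)$ near $(\eta_0,0)$,
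\begin{equation}\label{taylor}
Q_n(\beta)=1-2\langle\tilde\rho,\xi\rangle+\|\xi\|^2\big(1+o_P(1)+O_P(\|\xi\|)\big).
\end{equation}

Let $\Pi_r$ project on the span of $v_r$ and the $e_j$, so that
\[
\Pi_r\tilde\rho=\Pi\tilde\rho+\langle\tilde\rho,v_r^\perp\rangle v_r^\perp/V(r).
\]
Let $r'$ maximize $\|\Pi_r\tilde\rho\|$ over $r\le r_n$. The maximum is $O_P(1/a_n)$. Step 2, \eqref{taylor} and $Q_n(\hat\beta)\le1$ give $\|\hat\xi\|=O_P(1/a_n)$. Now compare $\hat\beta$ with the parameter having $r=r'$ and $\xi=\Pi_{r'}\tilde\rho$. This parameter is admissible with probability tending to one, as $\eta_0$ is interior to $K$. We obtain
\[
\|\hat\xi-\Pi_{\hat r}\tilde\rho\|^2+\big(\|\Pi_{r'}\tilde\rho\|^2-\|\Pi_{\hat r}\tilde\rho\|^2\big)\le o_P(a_n^{-2}).
\]
Both terms on the left are nonnegative. The second gives the inequality in \eqref{red}. Projecting $\hat\xi-\Pi_{\hat r}\tilde\rho$ on $v_{\hat r}^\perp$ and on the span of the $e_j$ gives the other two claims.
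\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{maximal}:}
(a) Let $\Sigma=\sum_{s<t}\min(1,y_{st}^2)$. The probability that some $|y_{st}|$ exceeds $1$ is at most $\E\Sigma$. Condition on an array for which this does not happen, and call the partial sums $S_m$. Bonami's inequality \cite{Bonami} for quadratic forms in signs gives
\[
\E(S_m-S_l)^4\le81\Big(\sum_{l<t-s\le m}y_{st}^2\Big)^2 .
\]
The right side is the square of an additive function of $(l,m]$. Under such a bound, \cite[Theorem 10.2]{Bill} gives $\PP(\max_m|S_m|>\delta)\le C\Sigma^2\delta^{-4}$. A probability is at most its square root, so it is also at most $C\Sigma\delta^{-2}$. Now take expectations.

(b) We may assume that all $|c_k|\le1$. For $\alpha<2$, the tail condition gives $\E\min(1,x^2Z(1)^2)\le C\min(1,|x|^\alpha)$. Conditioning on $Z(2)$ and using the tail condition again,
\[
\E\min\big(1,x^2Z(1)^2Z(2)^2\big)\le C|x|^\alpha\log(e/|x|),\qquad|x|\le1 .
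\]
At $x=c_k/b_n$ the left side is therefore at most $C|c_k|^\nu/n$. For $\alpha=2$ this last bound is immediate. Apply (a) with the signs of the $Z(t)$.
\hfill$\Box$

\medskip
Applying part (b) to multiples of the $e_j$ shows that, for every $\alpha$,
\begin{equation}\label{Pi}
\|\Pi\rho_n\|=O_P(b_nn^{-2/\alpha}).
\end{equation}
We also use Abel summation: for a convergent series $\sum x_k$ and $0\le r<1$,
\begin{equation}\label{abel}
\sum_{k\ge1}r^{k-1}x_k=\sum_{m\ge1}(1-r)r^{m-1}\sum_{k\le m}x_k .
\end{equation}
Uniqueness of maximizers will come from the following standard fact; compare \cite[Lemma 2.6]{KP} for Gaussian processes. A finite-valued maximum of affine functions of $y\in\R$ is convex, hence differentiable off a countable set. At a point of differentiability, all the affine functions that attain the maximum have the same slope.

\medskip
{\it Proof of Theorem \ref{big}:}
Write $\Pi v_r=\sum_jt_j(r)e_j$. The functions $t_j$ are Lipschitz on $[0,1]$, because the $e_j$ decay geometrically. Since $\alpha>1$, the series $\sum Y_k/k$ converges almost surely. By \eqref{abel}, the series for $F$ converges uniformly on $[0,1]$.

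The terms with $k\le M$ in $a_nF_n$ converge in law by \eqref{DR}. Fix $\nu\in(1,\alpha)$. By \eqref{abel} and Lemma \ref{maximal}(b),
\[
\PP\Big(\sup_r\Big|\sum_{k>M}v_r^\perp(k)\gamma_n(k)\Big|>\delta b_n\Big)\le C\delta^{-\nu}\sum_{k>M}k^{-\nu}.
\]
Hence $a_nF_n\fd F$ in $C[0,1]$. With \eqref{Pi}, this verifies \eqref{hyp} for $r_n=1$.

Put $\bar v_r=v_r^\perp/\sqrt{V(r)}$, and consider the maximizers $(r,\sigma)\in[0,1]\times\{\pm1\}$ of $\sigma\sum_k\bar v_r(k)Y_k$. Given the other variables, each $Y_k$ has a density. So almost surely all maximizers have the same slope $\sigma\bar v_r(k)$, for every $k$. By Lemma \ref{indep} they coincide. Thus $r^*$ is unique, and the stated convergence follows pathwise from \eqref{red}.

Fix $r_0\in[0,1]$ and a large $M$. With positive probability $Y_k$ is close to $\bar v_{r_0}(k)$ for $k\le M$, while the independent remainder of the series is uniformly small. Then $Y_0F/\sqrt V$ is uniformly close to $\langle\bar v_{r_0},\bar v_r\rangle$, whose modulus is maximal only at $r_0$. So $r_0$ is in the support of $r^*$.

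Finally, let $\delta_r=(1-r)\log(e/(1-r))$ and $H(r)=\sum_k(v_r(k)-v_1(k))Y_k$. We have $V(r)-V(1)=O(\delta_r)$, because $\sum_k(1-r^{2k-2})k^{-2}=O(\delta_r)$. Hence, almost surely,
\[
\frac{Y_0F(r)}{\sqrt{V(r)}}-\frac{Y_0F(1)}{\sqrt{V(1)}}=\frac{H(r)}{\sqrt{V(r)}}+O(\delta_r).
\]
The variable $H(r)$ is symmetric stable. The terms with $k\ge2/(1-r)$ show that its scale is at least a constant times $(1-r)^{1-1/\alpha}$, which is of larger order than $\delta_r$. So $\limsup_{r\uparrow1}H(r)/\delta_r=\infty$ with probability at least $1/2$. Each single term of $H(r)$ is $O(1-r)$, so this is a tail event and has probability one. By symmetry the lower limit is $-\infty$. Thus $F/\sqrt V$ takes values both above and below its value at $1$, and $r^*\ne1$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{one}:}
Put $\bar b_n=n(\log n)^2$ and
\[
W_n(u)=\frac1{\bar b_n}\sum_{1\le k\le n^u}\frac{\gamma_n(k)}{k},\qquad0\le u\le1 .
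\]
The first two steps show that
\begin{equation}\label{Wconv}
\big(W_n,\ n^{-2}\gamma_n(0)\big)\fd(W,Y_0),
\end{equation}
with the $J_1$ topology on $D[0,1]$.

{\it Step 1: separating the largest innovations.} Let $m_n=n/\log n$. Take independent i.i.d.\ sequences $Z'_t,Z''_t,I_t$. Here $Z'_t$ and $Z''_t$ have the law of $Z(1)$ given $|Z(1)|\le m_n$ and given $|Z(1)|>m_n$, and $I_t$ is Bernoulli with mean $\PP(|Z(1)|>m_n)$. Realize $Z(t)$ as $(1-I_t)Z'_t+I_tZ''_t$. Then
\[
\PP(|Z'_1|>x)\le C/x,\qquad\E|Z'_1|\le C\log n,\qquad\E (Z_1')^2\le Cm_n .
\]
Let $x_{st}=Z'_sZ'_t/(|t-s|\bar b_n)$, and let $W_n'$ be defined as $W_n$ with $Z'$ in place of $Z$. The first two bounds give $\PP(|Z'_1Z'_2|>x)\le C(\log n)/x$, and so
\begin{equation}\label{weak}
\sum_{s<t}\PP(|x_{st}|>y)\le C/y,\qquad\sum_{s<t}\E\min(y^2,x_{st}^2)\le Cy\qquad(y>0).
\end{equation}

The processes $W_n$ and $W'_n$ differ only through pairs with $I_s+I_t\ge1$. In $W'_n$ these pairs are uniformly negligible, by Lemma \ref{maximal}(a), \eqref{weak} and $\E I_1\to0$. In $W_n$ we may keep only those with $|Z(s)|\vee|Z(t)|\le n\log n$, since with probability tending to one there are no others. For these pairs the sum of expectations in Lemma \ref{maximal}(a) is at most
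\[
C\,\frac{n\log n}{\bar b_n}\,\E\big[|Z(1)|;\ m_n<|Z(1)|\le n\log n\big]\le C\,\frac{\log\log n}{\log n}.
\]
Hence $\sup|W_n-W'_n|\fp0$. Also $n^{-2}\gamma_n(0)=n^{-2}\sum_tI_t(Z_t'')^2+o_P(1)$, and the last sum is independent of $W'_n$. It remains to prove $W'_n\fd W$.

{\it Step 2: a Poisson limit.} Fix $y,\varepsilon>0$, and let $x=yk\bar b_n$ with $n^\varepsilon\le k\le n^{1-\varepsilon}$. The event $|Z'_1Z'_2|>x$ forces both factors into $(x/m_n,m_n]$, and $x/m_n\to\infty$. Conditioning on $Z_1'$ and using the tail condition, we get, uniformly in such $k$,
\begin{align*}
\PP(|Z'_1Z'_2|>x)&=\frac{1+o(1)}{x}\,\E\big[|Z(1)|;\ x/m_n<|Z(1)|\le m_n\big]+O(1/x)\\
&=(1+o(1))\frac{\log(n/k)}{x}.
\end{align*}
The remaining lags contribute at most $C\varepsilon/y+o(1)$ to the first sum in \eqref{weak}. Therefore
\begin{equation}\label{mean}
\sum_{0<t-s\le n^u}\PP(|x_{st}|>y)\to\frac1y\int_0^u(1-v)\,dv .
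\end{equation}

Consider the points $(\log(t-s)/\log n,\ x_{st})$, $s<t$, and count those in a finite union of rectangles contained in $[0,1]\times\{|x|>y\}$. The point of a pair is independent of the family of points of all disjoint pairs. By \cite[Theorem 1]{AGG}, the total variation distance between the count and a Poisson variable with the same mean is at most
\[
C\sum_s\Big\{\Big(\sum_{t\ne s}\PP(|x_{st}|>y)\Big)^2+\sum_{t,t'\ne s,\ t\ne t'}\PP(|x_{st}|>y,\ |x_{st'}|>y)\Big\}.
\]
Given $Z'_s$, the events $\{|x_{st}|>y\}$ are independent, and their probabilities sum to at most $C|Z'_s|(\log n)/(y\bar b_n)$. So the display is at most $Cnm_n(\log n)^2/(y\bar b_n)^2\to0$.

Thus the means and void probabilities converge. By \eqref{mean}, symmetry and Kallenberg's criterion \cite[Proposition 3.22]{Res87}, the points converge to a Poisson process with intensity $(1-u)\,du\,dx/(2x^2)$. This is the jump measure of $W$. It follows that the part of $W'_n$ formed by the terms with $|x_{st}|>y$ converges in $J_1$ to the sum of the corresponding jumps of $W$ \cite[Section 7.2]{Res07}. That sum tends to $W$ uniformly, in probability, as $y\downarrow0$. By Lemma \ref{maximal}(a) and \eqref{weak}, the rest of $W'_n$ exceeds $\delta$ in supremum norm with probability at most $C(1+\delta^{-2})y$. This proves \eqref{Wconv}.

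{\it Step 3: the maximizer of the limit.} Let $0<a<b<1$ be rational. Condition on $W$ up to time $a$ and on its increments after $b$. Then $\sup_{[b,1]}|W|$ has the form $|W(b)-W(a)-x_0|+x_1$, which has no atoms. So it differs from $\sup_{[0,a]}|W|$ almost surely, and $u^*$ is unique. Clearly $u^*>0$. The increments of $\mathcal C$ backwards from time $1/2$ form a Cauchy process. This process takes both signs immediately, by symmetry and Blumenthal's law, so $u^*<1$. The L\'evy measure has no atoms, so by the compensation formula no jump satisfies $W(u)=-W(u-)$. Hence $\sup W\ne-\inf W$, and $W^*$ is well defined.

{\it Step 4: the estimator.} Let $a_n=n/(\log n)^2$. By \eqref{Pi}, $a_n\|\Pi\rho_n\|\fp0$. By \eqref{abel}, uniformly in $r$,
\[
a_nF_n(r)=\frac{n^2}{\gamma_n(0)}\int_0^1W_n\,d\pi_{n,r}+o_P(1).
\]
Here $\pi_{n,r}$ is the law of $1\wedge(\log N/\log n)$, where $\PP(N\ge k)=r^{k-1}$ and $N=\infty$ if $r=1$. In particular \eqref{hyp} holds. Put $u_n(r)=1\wedge(-\log(1-r)/\log n)$. The measure $\pi_{n,r}$ gives mass at most $2n^{-\varepsilon}$ to $\{u:|u-u_n(r)|>\varepsilon\}$.

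Argue pathwise. If $u_n(r'_n)\to u$ for some sequence $r_n'$, then all limit points of $Y_0a_nF_n(r'_n)$ lie between $W(u-)$ and $W(u)$, where $W(0-)=0$. Taking $r'_n=1-n^{-u}$ at continuity points $u\in(0,1)$ gives
\[
\liminf_n\max_r\frac{a_n^2F_n(r)^2}{V(r)}\ge\frac{(W^*)^2}{Y_0^2V(1)}>0 .
\]
Let $u$ be a limit point of $u_n(\hat r)$. By \eqref{red} and $W(0)=0$, we have $u>0$. So $V(\hat r)\to V(1)$, and \eqref{red} then forces $u=u^*$ and $a_nF_n(\hat r)\to W^*/Y_0$. Thus $1-\hat r=n^{-u^*+o(1)}$, and the formula for $\hat\kappa$ in \eqref{red} gives the limit of $a_n\hat d$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{small}:}
Fix $\nu\in(\alpha,1)$. Almost surely $\sum|J_i|^\nu<\infty$.

{\it Step 1: the score process.} List the innovations as $Z(t_1),\dots,Z(t_n)$ in order of decreasing modulus. Put $J_{n,i}=n^{-1/\alpha}Z(t_i)$ and $D_{n,ij}=|t_i-t_j|/n$. The permutation $(t_i)$ is uniform and independent of $(J_{n,i})$. As in \cite{LWZ}, $(J_{n,i},t_i/n)_{i\le M}\fd(J_i,U_i)_{i\le M}$ for each $M$. Moreover $\E\sum_i|J_{n,i}|^\nu{\bf 1}\{|J_{n,i}|\le\varepsilon\}\le C\varepsilon^{\nu-\alpha}$. So $\sum_{i>M}|J_{n,i}|^\nu$ tends to zero in probability as $n\to\infty$ and then $M\to\infty$. For $r=e^{-c/n}$,
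\[
n\langle\rho_n,v_r\rangle=\frac1{\sum_iJ_{n,i}^2}\sum_{i<j}J_{n,i}J_{n,j}\frac{e^{-c(D_{n,ij}-1/n)}}{D_{n,ij}} .
\]
Since $\nu<1$, we have $\E D_{n,ij}^{-\nu}\le C$, and subadditivity of $x^\nu$ gives
\begin{equation}\label{tail}
\E\Big[\Big(\sum_{i<j,\ j>M}\frac{|J_{n,i}J_{n,j}|}{D_{n,ij}}\Big)^\nu\,\Big|\,(J_{n,i})\Big]\le C\sum_i|J_{n,i}|^\nu\sum_{j>M}|J_{n,j}|^\nu .
\end{equation}
The same bound holds for the limiting variables, even conditionally on $U_1,\dots,U_M$. So the series for $G$ converges absolutely and uniformly, $G(\infty)=0$, and $G'(0)=(1-R)/2$. By \eqref{Pi}, $n\|\Pi\rho_n\|\fp0$. Truncating at $M$, we conclude that
\begin{equation}\label{Gconv}
nF_n(e^{-c/n})\fd G(c)\ \text{ in }C[0,\infty],\qquad\frac{(\sum_{t=1}^nZ(t))^2}{\gamma_n(0)}\fd R
\end{equation}
jointly, and that $\|Z^n\|_1^2/\gamma_n(0)=O_P(1)$.

{\it Step 2: uniqueness of $c^*$.} Given all the other variables, each $J_i$ has a density. Hence $R\notin\{0,1\}$ almost surely. So $G\not\equiv0$, and the maximizers of $|G|$ are finite. The function $G_0=G\sum_iJ_i^2$ is affine in $J_i$, with slope
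\[
G_i(c)=\sum_{j\ne i}J_je^{-cD_{ij}}/D_{ij}.
\]
Almost surely, therefore, any two maximizers $(c,\sigma)$ and $(c',\sigma')$ of $\sigma G_0(c)$, $\sigma=\pm1$, satisfy
\begin{equation}\label{slopes}
\sigma G_i(c)=\sigma'G_i(c')\qquad\text{for all }i\ge1 .
\end{equation}

Suppose $\sigma=-\sigma'$. Since $|G_i(c)-G_i(0)|\le c\sum_j|J_j|$, \eqref{slopes} makes $G_i(0)$ bounded in $i$. This has probability zero. Indeed, for $\delta<1/4$ let $\iota$ be the first index $i\ge2$ with $D_{1i}<\delta$. Given $U_1,\iota,U_\iota$, each other $U_j$ has density at most $2$. As in \eqref{tail}, the sums $\sum_{j\ne1,\iota}|J_j|/D_{\iota j}$ are tight as $\delta\downarrow0$. But $|J_1|/D_{\iota1}>|J_1|/\delta$, so $|G_\iota(0)|\to\infty$ in probability.

Suppose $\sigma=\sigma'$ and $c\ne c'$. The function $\chi(y)=(e^{-cy}-e^{-c'y})/y$ is smooth on $[0,1]$, so $\varphi(x)=\sum_jJ_j\chi(|x-U_j|)$ is continuous. By \eqref{slopes}, $\varphi(U_i)=J_i\chi(0)\to0$. Every point of $[0,1]$ is a limit point of $(U_i)$, so $\varphi\equiv0$. However, the one-sided derivatives of $\varphi$ at $U_1$ can be computed term by term, and they differ by $2J_1\chi'(0)=J_1(c^2-c'^2)\ne0$. This contradiction proves uniqueness.

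{\it Step 3: both cases occur.} Prescribe numbers $j_1,j_2,j_3$ of nonincreasing modulus and distinct $u_1,u_2,u_3\in(0,1)$. With positive probability $(J_i,U_i)$ is close to $(j_i,u_i)$ for $i\le3$ and $\sum_{j>3}|J_j|^\nu$ is small. Use \eqref{tail} with $M=3$, and recall that $D_{ij}\le1$. It follows that with positive probability $G_0$ and $G_0'$ are uniformly as close as we wish to
\[
\sum_{1\le i<l\le3}j_ij_l\,\frac{e^{-c|u_i-u_l|}}{|u_i-u_l|}
\]
and its derivative. For $(j_i)=(1,1,0)$ this function is positive, with strictly negative derivative, so a close enough approximation has $c^*=0$. For $(j_i)=(1,1,-1)$ and $(u_i)=(0.1,0.2,0.9)$, its value and derivative at $0$ are both positive, so $c^*>0$.

{\it Step 4: the scale $1/n$.} From now on we argue pathwise. Lemma \ref{reduce} applies with $a_n=n$. Since $G(\infty)=0$ and $V(e^{-c/n})\to V(1)$ locally uniformly, \eqref{Gconv} shows that $n^2F_n(e^{-c/n})^2/V(e^{-c/n})\to G(c)^2/V(1)$ uniformly on $[0,\infty]$. By \eqref{red}, $n\hat\lambda\to c^*$ and $n\hat d\to\Delta\ne0$. This proves the theorem on $\{c^*>0\}$.

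{\it Step 5: the exponential scale.} Let $c^*=0$. The expansion \eqref{taylor} is too coarse to locate $\hat\lambda$ further, so we differentiate the exact contrast. With $r=e^{-\lambda}$, put
\[
S(\lambda)=Q_n(\hat\eta,\hat dr,r)=\int f_ne^{-\ell_{\hat\eta}}|1-re^{i\omega}|^{2\hat d}\,d\mu .
\]
For large $n$ this function is continuous on $[0,\infty)$ and minimal at $\hat\lambda$. By \eqref{taylor}, it equals $1+o(1)$ uniformly. We have $\partial_\lambda\log|1-re^{i\omega}|^2=P_r(\omega)-1$, where $P_r$ is the Poisson kernel. With $A(\omega)=|1-re^{i\omega}|/(1-r)$, this gives, for $\lambda>0$,
\[
S'(\lambda)=\hat d\,\Big\{(1-r)^{2\hat d}\int f_ne^{-\ell_{\hat\eta}}A^{2\hat d}P_r\,d\mu-S(\lambda)\Big\}.
\]

Let $\lambda=\lambda_n>0$ satisfy $n\lambda\to0$, and substitute $\omega=\lambda x$. The probability measure $P_r\,d\mu$ then has density at most $C/(1+x^2)$, and $1\le A\le1+C|x|$. The functions $f_n$ are uniformly bounded, by the last claim of Step 1. Also
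\[
\Big|\sum_t\tilde Z(t)e^{-it\omega}-\sum_{t=1}^nZ(t)\Big|\le n|\omega|\,\|Z^n\|_1+\|\zeta\|_1 ,
\]
so $f_n(\lambda x)\to R$ for each $x$. Finally $\ell_{\hat\eta}\to0$ uniformly and $\hat d\to0$. By dominated convergence the integral tends to $R$. The sequence $\lambda_n$ was arbitrary, so uniformly over $0<\lambda\le\hat\lambda\vee n^{-2}$,
\begin{equation}\label{deriv}
S'(\lambda)=\hat d\,\big\{(1-e^{-\lambda})^{2\hat d}(R+o(1))-1+o(1)\big\}.
\end{equation}

Fix a large $n$ and let $\lambda\downarrow0$. The power in \eqref{deriv} tends to $0$ if $\hat d>0$ and to $\infty$ if $\hat d<0$. In both cases $S'(\lambda)<0$ for all small $\lambda$. Hence $\hat\lambda>0$ and $S'(\hat\lambda)=0$. Now \eqref{deriv} gives $(1-e^{-\hat\lambda})^{-2\hat d}\to R$, that is,
\[
2n\hat d\cdot\frac{\log(1/\hat\lambda)}{n}\to\log R .
\]
So $n^{-1}\log(1/\hat\lambda)\to\log R/(2\Delta)$. This limit is nonnegative because $\hat\lambda\to0$, and nonzero because $R\ne1$.
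\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{main}:}
Let $\psi_\eta(j)$ be the coefficients of $\Theta/\Phi$. They are continuous in $\eta$ and bounded by $C\varrho^j$ on $K$. We have $\hat\psi=\psi_{\hat\eta}*w$, where $w(0)=1$ and
\begin{equation}\label{w}
w(k)=\frac{\hat\kappa}{k}\prod_{j=1}^{k-1}\Big(\hat r+\frac{\hat\kappa}{j}\Big),\qquad k\ge1 .
\end{equation}

(a) Let $\nu=\min(\alpha,1)/2$. If $\hat r<1$ and $|\hat\kappa|\le(1-\hat r)/2$, then \eqref{w} gives
\begin{equation}\label{wsum}
\sum_{k\ge1}|w(k)|^\nu\le|\hat\kappa|^\nu\sum_{k\ge1}k^{-\nu}\Big(\frac{1+\hat r}2\Big)^{\nu(k-1)}\le C|\hat\kappa|^\nu(1-\hat r)^{\nu-1}.
\end{equation}
For $\alpha\ge1$ we have $\nu=1/2$. Also $\hat\kappa/(1-\hat r)\fp0$, because $r^*<1$ in Theorem \ref{big} and $u^*<1$ in Theorem \ref{one}. So the sum in \eqref{wsum} tends to zero in probability.

This property and $\hat\eta\fp\eta_0$ imply \eqref{l1}, whatever the value of $\alpha$. Indeed, subadditivity of $x^\nu$ gives $\sum_j|\hat\psi(j)-\psi_0(j)|^\nu\fp0$, and hence the same with the exponent $\alpha/2\ge\nu$. The kernel $\Psi/2$ is the covariance of fractional Brownian motion with index $\alpha/2$, so $|\Psi(x,y)|\le2|xy|^{\alpha/2}$. Pathwise, the array $\Psi(\hat\psi(j),\hat\psi(l))$ converges entrywise and is dominated by an array that converges in $\ell^1$. So it converges in $\ell^1$, which gives \eqref{l1}.

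(b) Argue pathwise. By Theorem \ref{small}, $n\hat d\to\Delta\ne0$, while $n\hat\lambda$ and $|\hat d|\log(1/\hat\lambda)$ stay bounded. Below, $c>0$ may depend on the path but not on $n$. For $1/\hat\lambda\le k\le2/\hat\lambda$ and large $n$,
\[
|w(k)|=\frac{|\hat d|\,\hat r^k}{k}\prod_{j<k}\Big(1+\frac{\hat d}{j}\Big)\ge c|\hat d|k^{-1-2|\hat d|}\ge c|\hat d|\hat\lambda .
\]
For $i\ge1$ we have $w(i+1)/w(i)=\hat r(i+\hat d)/(i+1)$, which is at least $\hat r\,i^2/(i+1)^2$ once $\hat d\ge-1/2$. Hence
\[
0<w(k-j)/w(k)\le e^{\hat\lambda j}(j+1)^2,\qquad0\le j<k .
\]
For fixed $j$ this ratio tends to $1$, uniformly over our range of $k$. Moreover $|\psi_{\hat\eta}(k)/w(k)|\le c^{-1}\varrho^{1/\hat\lambda}\hat\lambda^{-2}\to0$. By dominated convergence,
\[
\hat\psi(k)/w(k)\to\Theta_0(1)/\Phi_0(1)\ne0
\]
uniformly over that range.

For $\alpha<1$, concavity gives $\Psi(x,y)\ge(2-2^\alpha)\min(|x|,|y|)^\alpha\ge0$. Therefore $\hat T_n=\sum_{j<l}\Psi(\hat\psi(j),\hat\psi(l))$. Keeping only the indices in $[1/\hat\lambda,2/\hat\lambda]$ gives
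\[
\hat T_n\ge c\,|\hat d|^\alpha\hat\lambda^{\alpha-2}.
\]
Hence $\liminf n^{2\alpha-2}\hat T_n>0$ and $\liminf n^{-1}\log\hat T_n\ge(2-\alpha)y^*$. Since $\PP(y^*>0)>0$, both claims follow.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{floor}:}
Take $r_n=\exp(-n^{-1/3})$ in Lemma \ref{reduce}, so that $1-\hat r\ge n^{-1/3}/2$. If $\alpha\ge1$, then \eqref{hyp} holds with the sequences $a_n$ used above. So $\hat\kappa=O_P(n^{-1/2})$, and the bound \eqref{wsum} tends to zero in probability.

Let $\alpha<1$, and put $\nu'=\alpha/(1+\alpha)$. By \eqref{abel}, applied with $r/r_n$ in place of $r$, and by Lemma \ref{maximal}(b) with exponent $\nu'$,
\begin{align*}
\sup_{r\le r_n}|\langle\gamma_n,v_r\rangle|&\le\max_m\Big|\sum_{k\le m}v_{r_n}(k)\gamma_n(k)\Big|\\
&=O_P\Big(b_n\Big(\sum_kv_{r_n}(k)^{\nu'}\Big)^{1/\nu'}\Big)=O_P\big(b_nn^{1/(3\alpha)}\big).
\end{align*}
So \eqref{hyp} holds with $a_n=(n^{2/3}/\log n)^{1/\alpha}$, and $|\hat\kappa|^\alpha=O_P(n^{-2/3}\log n)$. In particular $\hat\kappa/(1-\hat r)\fp0$. The square of the bound \eqref{wsum}, now with $\nu=\alpha/2$, is
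\[
C|\hat\kappa|^\alpha(1-\hat r)^{\alpha-2}=O_P(n^{-\alpha/3}\log n).
\]
In both cases \eqref{l1} follows as in the proof of Theorem \ref{main}(a).
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AC} D.~W.~K. Andrews and X.~Cheng. Estimation and inference with weak, semi-strong, and strong identification. {\em Econometrica}, 80:2153--2211, 2012.
\bibitem{AP} D.~W.~K. Andrews and W.~Ploberger. Testing for serial correlation against an ARMA(1,1) process. {\em J. Amer. Statist. Assoc.}, 91:1331--1342, 1996.
\bibitem{AGG} R.~Arratia, L.~Goldstein, and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. {\em Ann. Probab.}, 17:9--25, 1989.
\bibitem{Bill} P.~Billingsley. {\em Convergence of Probability Measures}. Wiley, second edition, 1999.
\bibitem{Bloom} P.~Bloomfield. An exponential model for the spectrum of a scalar time series. {\em Biometrika}, 60:217--226, 1973.
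\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\em Ann. Inst. Fourier}, 20:335--402, 1970.
\bibitem{BS} K.~Burnecki and G.~Sikora. Estimation of FARIMA parameters in the case of negative memory and stable noise. {\em IEEE Trans. Signal Process.}, 61:2825--2835, 2013.
\bibitem{Davies} R.~B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. {\em Biometrika}, 64:247--254, 1977.
\bibitem{DR} R.~Davis and S.~Resnick. Limit theory for the sample covariance and correlation functions of moving averages. {\em Ann. Statist.}, 14:533--558, 1986.
\bibitem{Hannan} E.~J. Hannan. Testing for autocorrelation and Akaike's criterion. {\em J. Appl. Probab.}, 19A:403--412, 1982.
\bibitem{KS} J.~Kabala and F.~Sabzikar. Statistical inference for ARTFIMA time series with stable innovations. arXiv:2103.07717, 2021.
\bibitem{KP} J.~Kim and D.~Pollard. Cube root asymptotics. {\em Ann. Statist.}, 18:191--219, 1990.
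\bibitem{KT95} P.~S. Kokoszka and M.~S. Taqqu. Fractional ARIMA with stable innovations. {\em Stochastic Process. Appl.}, 60:19--47, 1995.
\bibitem{KT96} P.~S. Kokoszka and M.~S. Taqqu. Parameter estimation for infinite variance fractional ARIMA. {\em Ann. Statist.}, 24:1880--1913, 1996.
\bibitem{LWZ} R.~LePage, M.~Woodroofe, and J.~Zinn. Convergence to a stable distribution via order statistics. {\em Ann. Probab.}, 9:624--632, 1981.
\bibitem{MGKA} T.~Mikosch, T.~Gadrich, C.~Kl\"uppelberg, and R.~J. Adler. Parameter estimation for ARMA models with infinite variance innovations. {\em Ann. Statist.}, 23:305--326, 1995.
\bibitem{Res87} S.~I. Resnick. {\em Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{Res07} S.~I. Resnick. {\em Heavy-Tail Phenomena}. Springer, 2007.
\bibitem{SMM} F.~Sabzikar, A.~I. McLeod, and M.~M. Meerschaert. Parameter estimation for ARTFIMA time series. {\em J. Statist. Plann. Inference}, 200:129--145, 2019.
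\bibitem{SS} F.~Sabzikar and D.~Surgailis. Invariance principles for tempered fractionally integrated processes. {\em Stochastic Process. Appl.}, 128:3419--3438, 2018.
\bibitem{Veres} S.~Veres. Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. {\em J. Time Ser. Anal.}, 8:345--357, 1987.
\end{thebibliography}
\end{document}
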